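\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Halmos}{\hfill$\square$}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\y}{\boldsymbol{y}}

\title{\bf Dynamic Facility Location under Fading and Growing Demand: Approximation and Competitive Ratios up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic facility location under cumulative customer demand, a provider opens up to $h$ facilities in each of $T$ periods, and every customer brings its whole backlog to the first acceptable facility. Each backlog may fade or grow by its own constant spread factor, but the published approximation guarantee requires one facility, identical rewards and unit spread factors. We treat arbitrary spread factors, with location-dependent rewards and no location costs. The spread factors fall into $\kappa=O(\log T)$ classes according to their time scales. We give a polynomial-time algorithm with ratio $72h\kappa$, whose randomized version needs no demand forecast. For every fixed $h$, improving this ratio by more than an absolute constant factor is NP-hard, so the best ratio over all spread factors is $\Theta(h\log T)$. For one facility, logarithmic hardness persists when all demand fades. It also persists, up to a factor $\log\log T$, when demand grows and rewards are identical. Without forecasts but with unlimited computing time, the best randomized competitive ratio is $\Theta(\log T)$ for every $h$. For one facility and unit spread factors, a single random bit gives competitive ratio $10$, whereas the best deterministic competitive ratio is $\Theta(\sqrt T)$.

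\medskip
\textbf{Keywords:} Facility Location; Cumulative Customer Demand; Approximation Algorithms; Online Algorithms.
\end{abstract}

\section{Introduction}

Mobile clinics, pop-up stores and relief units move over time, and the people they do not reach keep waiting. Almeida Silva et al.\ (2024) model this situation as the \textit{Dynamic Facility Location Problem under Cumulative Customer Demand} (DFLP-CCD). The provider chooses where to open facilities in each period, but cannot turn customers away. Opening a facility can therefore lower the total reward, because it may absorb demand that would have been worth more later or elsewhere.

A backlog rarely stays constant while it waits. Shoppers lose interest, and untreated infections spread. The DFLP-CCD describes this with a \textit{spread factor} $e_j$, which multiplies the unmet demand of customer $j$ in every period. Almeida Silva et al.\ (2024) ask which features make the problem hard to approximate, and give a 2-approximation for one facility with identical rewards. Their analysis fixes $e_j=1$, and they warn that the guarantee may fail otherwise. They also assume that future demand is known.

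We ask how much of the optimal reward can be secured for arbitrary spread factors, first with limited computing time and then without forecasts. Throughout, at most $h$ facilities are open in each of $T$ periods, rewards depend only on the location, and there are no location costs. A central parameter is the number $\kappa\le 2(1+\log T)$ of time scales on which backlogs halve or double. Our contributions are the following.
\begin{enumerate}
\item We determine the approximability up to a constant factor. A polynomial-time algorithm achieves ratio $72h\kappa$, and its randomized version uses no forecast. For fixed $h$, we prove matching NP-hardness bounds of order $h\kappa$ and $h\log T$.
\item We locate the sources of this hardness for one facility. Fading demand with different rewards forces a ratio of order $\log T$. Growing demand forces a ratio of order at least $\log T/\log\log T$ even with identical rewards, so the known 2-approximation has no constant-factor extension unless P = NP.
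\item We determine the worst-case value of forecasts. With an exact solver, the best randomized competitive ratio is $\Theta(\log T)$ for every $h$. For one facility and unit spread factors, it is at most $10$, while the best deterministic ratio is $\Theta(\sqrt T)$.
\end{enumerate}
The constant $10$ also holds for a deterministic offline algorithm. This corrects an inapproximability claim in the preprint of Almeida Silva et al.\ (2024), as explained in Section~\ref{sub:sweep}.

Section~\ref{sec:literature} reviews related work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:complexity} states the hardness results, Section~\ref{sec:methods} presents the algorithms and their limits, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Literature Review}
\label{sec:literature}

\subsection{Demand Modelling and Customer Preferences}

Approximation algorithms for dynamic facility location usually minimize the cost of serving all demand in every period (Eisenstat et al., 2014; An et al., 2014). Spreading unmet demand appears in the humanitarian network design model of Daneshvar et al.\ (2023). The closest work to ours is that of Almeida Silva et al.\ (2024), who combine it with customer rankings. Their theorem numbers below refer to the preprint.

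With a single period, the DFLP-CCD is assortment optimization under ranking preferences. Aouad et al.\ (2018) show that this problem is as hard to approximate as independent set when the assortment size is unrestricted. For fixed $h$, however, a single period can be solved by enumeration, so their result does not give our bounds. Recent guarantees for dynamic assortments under rankings concern inventories and customers who do not wait (Sun and Udwani, 2026). Waiting customers are studied in single-product pricing, where cycles of falling prices arise (Conlisk et al., 1984; Liu and Cooper, 2015). Our schedules have a similar shape.

\subsection{Proof Techniques}

Our algorithms use the greedy location heuristic of Cornu\'ejols et al.\ (1977), the classify-and-randomly-select method (Awerbuch et al., 1994), and a random choice between odd and even time blocks, as in interval scheduling (Fung et al., 2014). Our lower bounds borrow geometrically separated rewards from Aouad et al.\ (2018). The reductions start from the derandomized graph products of Alon et al.\ (1995). We need more than a small independence number from these products, and obtain it by counting the base vertices that each set of product vertices uses, in the spirit of Manurangsi (2017).

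\section{Mathematical Model}
\label{sec:model}

\subsection{Problem Definition}

An instance has locations $\I$, customers $\J$, periods $1,\dots,T$ and a number $h$ of facilities. Location $i$ has a reward $r_i\ge0$ per unit of demand. Customer $j$ has a ranked consideration set $\I_j\subseteq\I$, spawning demands $d^1_j,\dots,d^T_j\ge0$ and a spread factor $e_j\ge0$. All data are rational, and logarithms are in base two.

A location policy $\y$ opens at most $h$ locations in each period. The \textit{backlog} of customer $j$ in period $t$ is $c^t_j=e_ju^{t-1}_j+d^t_j$, where $u^0_j=0$. If some location of $\I_j$ is open, the customer is \textit{captured} by its most preferred open location $i$. The provider then earns $r_ic^t_j$, and $u^t_j=0$. Otherwise $u^t_j=c^t_j$. We write $z(\y)$ for the total reward, $\y^\star$ for an optimal policy, and $Z^\star=z(\y^\star)$.

We call the demand $d^s_j$ the \textit{parcel} $(j,s)$. If $t\ge s$ is the first period in which $j$ is captured, and $i$ captures it, then the parcel earns
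\begin{equation}
r_i\,d^s_j\,e_j^{\,t-s},\label{eq:parcel}
\end{equation}
with $0^0=1$. By linearity, $z(\y)$ is the sum of these amounts.

\subsection{Time Scales}

\begin{definition}[Scales and classes]
Customer $j$ is fading if $e_j\le1$ and growing otherwise. Its scale $w_j$ is the largest power of two $w\le T$ such that $w=1$ or $1/2\le e_j^w\le2$. Two customers are in the same class if they have the same scale and both fade or both grow. The number of nonempty classes is $\kappa$.
\end{definition}

The scale is a rounded half-life or doubling time. Clearly $\kappa\le2(1+\log T)$, and $\kappa$ is at most the number of distinct spread factors. The definition gives
\begin{align}
&1/2\le e_j^{x}\le2 &&\text{for } x=0,\dots,w_j-1,\label{eq:slow}\\
&e_j^{2w_j}\notin[1/2,2] &&\text{if } 2w_j\le T.\label{eq:fast}
\end{align}

\subsection{Performance Measures}

An algorithm has \textit{ratio} $\rho$ if its (expected) reward is at least $Z^\star/\rho$ on every instance. An \textit{online} algorithm knows all data except the spawning demands, and learns $d^t_j$ just before it acts in period $t$. Its ratio is called its \textit{competitive ratio}. The demands do not depend on the algorithm's random choices.

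\section{Computational Complexity}
\label{sec:complexity}

In this section, $\gamma>0$ is a sufficiently small absolute constant, and bounds involving $T$ are meant for large $T$. The proofs are in Appendix~\ref{apx:complexity}.

\subsection{General Case}

The number of facilities and the number of time scales each make the problem harder, and their effects multiply.

\begin{theorem}
\label{thm:general}
Fix integers $h,\kappa\ge1$. Unless P = NP, no polynomial-time algorithm for the DFLP-CCD with $h$ facilities has ratio
\begin{enumerate}
\item[(i)] $\gamma h\kappa$ on instances with at most $\kappa$ distinct spread factors, all greater than one;
\item[(ii)] $\gamma h\log T$ on instances whose spread factors are all greater than one; or
\item[(iii)] $\gamma h$ on instances whose spread factors all equal one.
\end{enumerate}
\end{theorem}

The reduction creates $h\kappa$ groups of locations of equal worth. Serving all of them requires finding locations that do not absorb one another's demand. If no such choice exists, a policy earns the worth of only a constant number of groups.

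\subsection{Single Facility}

When demand fades, there is nothing to gain from letting a backlog mature. The logarithmic barrier nevertheless remains.

\begin{theorem}
\label{thm:fading}
Consider instances with $h=1$ and all spread factors less than one. Unless P = NP, no polynomial-time algorithm has ratio $\gamma\log T$ on them. For fixed $\kappa$, none has ratio $\gamma\kappa$ on those with at most $\kappa$ distinct spread factors.
\end{theorem}

Theorems~\ref{thm:general} and~\ref{thm:fading} use rewards with an exponential range and polynomial encoding length. Different rewards are necessary in Theorem~\ref{thm:fading}. Indeed, with identical rewards and fading demand, the first opportunity to capture a parcel maximizes \eqref{eq:parcel}. The total reward is then a monotone submodular function of the opened location--period pairs, and the greedy algorithm has ratio $2$ (Fisher et al., 1978). Growing demand behaves differently.

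\begin{theorem}
\label{thm:identical}
Consider instances with $h=1$, identical rewards, and all spread factors greater than one. Unless P = NP, no polynomial-time algorithm has ratio $\gamma\log T/\log\log T$ on them. For fixed $\kappa$, none has ratio $\gamma\kappa$ on those with at most $\kappa$ distinct spread factors.
\end{theorem}

\section{Solution Methods}
\label{sec:methods}

All methods in this section can be run online. The proofs are in Appendix~\ref{apx:methods}.

\subsection{Alternating Sweeps}
\label{sub:sweep}

Consider a block of $m$ consecutive periods starting at period $b$. Given the backlogs at $b$, define
\begin{equation}
\omega_j=c^b_j\min\{1,e_j^{m-1}\},\qquad
\Phi(S)=\sum_{j\in\J}\omega_j\max_{i\in S\cap\I_j}r_i\quad(S\subseteq\I),
\label{eq:phi}
\end{equation}
where an empty maximum is zero. A \textit{sweep} builds a set $S$ in $m$ greedy steps, each adding a location that increases $\Phi$ the most. It then opens the locations of $S$, one per period, in order of nonincreasing reward. This order protects the demand present at $b$ from cheap locations. It does not protect demand that spawns during the sweep, which is why we alternate sweeps with idle blocks.

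The \textit{calendar} of a class with scale $w$ is a sequence of blocks built backwards from period $T$. The last $w$ periods are cut into blocks of lengths $1,1,2,4,\dots,w/2$, or form a single block if $w=1$. For a fading class, we continue backwards with blocks of length $w$ as long as they fit. For a growing class, there are no further blocks.

\begin{algorithm}[ht]
\caption{Alternating Sweeps.}
\label{alg:sweep}
\begin{algorithmic}
\STATE Choose one of the $\kappa$ classes and a parity, uniformly at random.
\STATE Number the blocks of that class's calendar consecutively.
\STATE Perform a sweep in every block of the chosen parity, and open nothing in other periods.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:sweep}
Algorithm~\ref{alg:sweep} is online, runs in polynomial time, and has ratio $72h\kappa$. If all spread factors equal one, it has ratio $8h+2$. If rewards are identical, the variant that selects $hm$ locations per sweep and opens $h$ per period has ratio $72\kappa$. Offline, the best of the $2\kappa$ possible runs achieves the same ratios deterministically.
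\end{theorem}

Theorems~\ref{thm:general} and~\ref{thm:sweep} together give our main result.

\begin{corollary}
Assume P $\ne$ NP and fix $h$. The best polynomial-time ratio for the DFLP-CCD is $\Theta(h\log T)$ for arbitrary spread factors, $\Theta(h\kappa)$ for at most $\kappa$ classes with $\kappa$ fixed, and $\Theta(h)$ for unit spread factors. The implied constants are absolute.
\end{corollary}

Theorem~3 of Almeida Silva et al.\ (2024) asserts that, for $h=1$ and unit spread factors, no ratio $T^{1-\alpha}$ is achievable unless P = NP. Theorem~\ref{thm:sweep} gives ratio $10$ in this case. Their reduction does not preserve the required gap. In its instances every period earns at most $1$, while the fictive locations alone earn at least $T/2$, so the optimum always lies in $[T/2,T]$. The NP-hardness of the problem is not affected.

\subsection{Exact Reoptimization}

A provider with an exact solver can replace sweeps by optimal plans. Choose a power of two $w\le T$ and a shift $\sigma\in\{0,1,2\}$ uniformly at random. In each period $b=1+xw$ with $x\equiv\sigma\pmod 3$, compute an optimal policy for periods $b,\dots,\min\{T,b+2w-1\}$, starting from the current backlogs and assuming that no more demand spawns. Execute these policies and open nothing in other periods. We call this method \textit{Intermittent Reoptimization}.

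\begin{theorem}
\label{thm:online}
For every $h$, Intermittent Reoptimization has competitive ratio $3(1+\log T)$. Conversely, for all $h,\kappa\ge1$ and $T\ge2^{\kappa+1}$, no randomized online algorithm has competitive ratio below $\kappa/152$ on instances with $\kappa$ distinct spread factors, all less than one. Hence, with unlimited computing time, the best competitive ratio is $\Theta(\log T)$.
\end{theorem}

The lower bound needs no complexity assumption, and its number of locations is exponential in $T$. The upper bound shows that the factor $h$ in $\Theta(h\log T)$ is purely computational.

\subsection{Deterministic Policies}

Without spreading, Algorithm~\ref{alg:sweep} uses one random bit. That bit cannot be removed.

\begin{theorem}
\label{thm:deterministic}
Let $h=1$ and let all spread factors equal one. There is a deterministic polynomial-time online algorithm with competitive ratio $7\sqrt T$. No deterministic online algorithm has competitive ratio below $\sqrt T/9$.
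\end{theorem}

The lower bound covers the Forward Greedy Heuristic of Almeida Silva et al.\ (2024). It also covers every deterministic rolling-horizon method that predicts demand from the past, even if it solves an exact model in each period.

\section{Conclusion}
\label{sec:conclusion}

The worst-case difficulty of the DFLP-CCD depends on how many different rates of fading and growth are present. A common spread factor, however extreme, allows a ratio of order $h$. Heterogeneous spread factors raise the best ratio to order $h\log T$. In both cases, a randomized policy without forecasts matches the best polynomial-time guarantee up to a constant factor.

We have not optimized the constants or tested the methods computationally. Two gaps remain. For identical rewards and growing demand, our bounds differ by a factor $\log\log T$. For fading demand and several facilities, we do not know whether the factors $h$ and $\log T$ must multiply.

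\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Almeida Silva, W., Carvalho, M., and Jena, S. D. (2024). Dynamic facility location under cumulative customer demand. arXiv preprint. Journal version: \emph{Transportation Science} (2026), doi:10.1287/trsc.2025.0104.
\item Alon, N., Feige, U., Wigderson, A., and Zuckerman, D. (1995). Derandomized graph products. \emph{Computational Complexity}, 5(1):60--75.
\item An, H.-C., Norouzi-Fard, A., and Svensson, O. (2014). Dynamic facility location via exponential clocks. arXiv:1411.4476.
\item Aouad, A., Farias, V., Levi, R., and Segev, D. (2018). The approximability of assortment optimization under ranking preferences. \emph{Operations Research}, 66(6):1661--1669.
\item Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3):501--555.
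\item Awerbuch, B., Bartal, Y., Fiat, A., and Ros\'en, A. (1994). Competitive non-preemptive call control. In \emph{Proceedings of SODA}, pages 312--320.
\item Conlisk, J., Gerstner, E., and Sobel, J. (1984). Cyclic pricing by a durable goods monopolist. \emph{Quarterly Journal of Economics}, 99(3):489--505.
\item Cornu\'ejols, G., Fisher, M. L., and Nemhauser, G. L. (1977). Location of bank accounts to optimize float. \emph{Management Science}, 23(8):789--810.
\item Daneshvar, M., Jena, S. D., and Rei, W. (2023). A two-stage stochastic post-disaster humanitarian supply chain network design problem. \emph{Computers \& Industrial Engineering}, 183:109459.
\item Eisenstat, D., Mathieu, C., and Schabanel, N. (2014). Facility location in evolving metrics. arXiv:1403.6758.
\item Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8:73--87.
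\item Fung, S. P. Y., Poon, C. K., and Zheng, F. (2014). Improved randomized online scheduling of intervals and jobs. \emph{Theory of Computing Systems}, 55(1):202--228.
\item Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. \emph{Bulletin of the AMS}, 43(4):439--561.
\item Liu, Y. and Cooper, W. L. (2015). Optimal dynamic pricing with patient customers. \emph{Operations Research}, 63(6):1307--1319.
\item Manurangsi, P. (2017). Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In \emph{Proceedings of STOC}, pages 954--961.
\item Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43(3):425--440.
\item Sun, S. and Udwani, R. (2026). Dynamic assortment optimization under arbitrary demand distributions: the uniform price setting. arXiv:2611.18421.
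\end{list}}

\appendix

\section{Complexity Proofs}
\label{apx:complexity}

We first fix conventions that also apply to the lower bounds in Appendix~\ref{apx:methods}. Only captures of positive demand are counted. Each consideration set consists of \textit{home} and \textit{foreign} locations. Put $M=T|\J|$. In every construction except that of Theorem~\ref{thm:identical}, a customer's backlog is always worth at most $1$ at home, and its foreign rewards are smaller by a factor of at least $M$. In those constructions, foreign captures therefore earn at most $1$ in total.

We use the following standard covering fact.

\begin{lemma}
\label{lem:cover}
Every finite family of integer intervals has a disjoint subfamily whose total size is at least one third of the size of the family's union.
\end{lemma}

\textbf{Proof.} Repeatedly select a largest remaining interval and discard those that meet it. The discarded intervals lie in an interval three times as large as the selected one. \Halmos

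\subsection{A Gap Problem}

\begin{lemma}
\label{lem:gap}
There are positive integer constants $L$ and $C$ with the following property. Given a 3SAT formula of length $n$ and an integer $\Gamma\ge2$, one can compute a graph $G=(V,E)$ and positive integers $K,D$, with running time and $K$ polynomial in $n$ and $\Gamma$, such that $K\ge\Gamma D$, $|V|\le\Gamma^CK$, all degrees are at most $\Gamma^C$, and:
\begin{enumerate}
\item[(Y)] if the formula is satisfiable, $G$ has an independent set of size $K$;
\item[(N)] otherwise, among any $L$ subsets of $V$ of size at least $D$, not necessarily disjoint, some two are joined by an edge.
\end{enumerate}
\end{lemma}

\textbf{Proof.} There are rational constants $0<\alpha_0<\alpha_1<1$ and a polynomial-time map from formulas to bounded-degree graphs $G_0$ with the following property (Arora et al., 1998; Papadimitriou and Yannakakis, 1991). A largest independent set has density at least $\alpha_1$ if the formula is satisfiable, and at most $\alpha_0$ otherwise. By taking disjoint copies, we may assume that the number $n_0$ of vertices is a square.

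Put $\delta=(\alpha_1-\alpha_0)/7$ and $L=\lceil1/\delta\rceil$. A constant power of the Margulis expander gives a regular multigraph on the vertices of $G_0$, of constant degree $\Lambda\ge1/\delta$, whose nontrivial normalized eigenvalues have absolute value at most $\delta$. It has $N=n_0\Lambda^m$ walks with $m$ steps. The number of these walks that stay in a set of density $\beta$ is at most $N(\beta+\delta)^m$, and at least $N\beta(\beta-2\delta)^m$ if $\beta>6\delta$ (Alon et al., 1995; Hoory et al., 2006, Theorems~3.6 and~3.9).

Let $V$ consist of the walks whose vertices are independent in $G_0$. Join two walks if a vertex of one is adjacent in $G_0$ to a vertex of the other. Set
\[
K=\lceil N\alpha_1(\alpha_0+5\delta)^m\rceil,\qquad D=\lfloor N(\alpha_0+2\delta)^m\rfloor+1\le2N(\alpha_0+2\delta)^m,
\]
and take the least $m$ with $K\ge\Gamma D$. Then $m=O(\log\Gamma)$. Degrees are $O((m+1)^2\Lambda^m)$ and $|V|/K\le 2^{O(m+1)}$, which gives the size bounds. Property (Y) follows by taking the walks inside a largest independent set of $G_0$.

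For (N), let $A_1,\dots,A_L\subseteq V$ have no edge between any two of them. Let $P_a$ be the set of vertices of $G_0$ visited by walks of $A_a$. No edge of $G_0$ joins $P_a$ to $P_{a'}$ for $a\ne a'$, since the two walks involved would be distinct and adjacent. The vertices that lie in at least two of the sets $P_a$ are therefore independent in $G_0$, and there are at most $\alpha_0n_0$ of them. Some $P_a$ contains at most $n_0/L$ other vertices, so its density is at most $\alpha_0+\delta$. All walks of $A_a$ stay in $P_a$, and hence $|A_a|<D$. \Halmos

\subsection{Proof of Theorem~\ref{thm:general}}

\textbf{Reduction.} Apply Lemma~\ref{lem:gap} with $\Gamma=h^24^\kappa$. Set
\[
\ell=hD2^\kappa,\qquad w_k=h\ell2^k\quad(k=1,\dots,\kappa),\qquad T=w_\kappa=\Gamma D\le K.
\]
A \textit{group} is a pair $(k,q)$ with $1\le k\le\kappa$ and $1\le q\le h$. It contains a location $(k,q,v)$ for each $v\in V$. Order the locations so that each group is contiguous and groups with smaller $k$ are higher. The $a$-th location from the bottom has reward $M^a$.

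Each location $(k,q,v)$ is the home of one customer, who has spread factor $1+1/w_k$ and spawns demand only in period $1$. The amount is chosen so that a home capture in period $t$ earns
\[
w_k^{-1}(1+1/w_k)^{-(T-t)}.
\]
This customer's foreign locations are all lower locations of the same group and all lower locations whose vertex is adjacent to $v$. It prefers every foreign location to its home.

\textbf{Forward Direction.} Suppose (Y) holds. For each group $(k,q)$, choose $w_k/2$ locations whose vertices lie in the independent set. Open them in descending order, one per period, during the periods with $w_k/2\le T-t<w_k$. These ranges are disjoint for different $k$, so at most $h$ locations are open at a time. Every opened location captures its home customer and earns at least $1/(3w_k)$. Hence $Z^\star\ge h\kappa/6$.

\textbf{Backward Direction.} Suppose (N) holds, and fix a policy. A home capture in period $t$ requires that none of the customer's foreign locations was open in periods $1,\dots,t$. In particular, a group makes at most one home capture per period. We will use
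\begin{equation}
\sum_{\text{groups }(k,q)}1/w_k\le1/\ell.\label{eq:groups}
\end{equation}

Cut the horizon into $h2^\kappa$ \textit{cells} of $\ell$ periods. A pair $(g,x)$ of a group and a cell is \textit{heavy} if $g$ makes at least $D$ home captures in $x$. By \eqref{eq:groups}, the other pairs earn at most $h2^\kappa D/\ell=1$ from home captures.

Write $(g,x)<(g',x')$ if $g$ is lower than $g'$ and $x$ is earlier than $x'$. In that case no edge joins a vertex with a home capture in $(g,x)$ to a vertex with a home capture in $(g',x')$. Otherwise the earlier location would be foreign to the later customer. By (N), every chain of heavy pairs has fewer than $L$ elements. Sorting the heavy pairs by the length of the longest chain ending in them splits them into at most $L-1$ antichains.

We show that an antichain earns at most $6$. In each cell that it meets, call its pair with the highest group the \textit{top} pair. A group occurs in at most one non-top pair, since the earlier of two such pairs would be smaller than the top pair of the later cell. By \eqref{eq:groups}, non-top pairs earn at most $1$.

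Let $U$ be the set of values $\tau=T-t$ such that the cell of $t$ has a top pair, and let $w(\tau)$ be the value $w_k$ of that pair. The group of the top pair never rises as time advances, so $w(\tau)$ is nonincreasing in $\tau$. Since $(1+1/w)^w\ge2$, top pairs earn at most
\[
\sum_{\tau\in U}\frac{2^{-\tau/w(\tau)}}{w(\tau)}.
\]
Consider first the terms with $\tau<w(\tau)$, and let $\tau_1$ be the largest such $\tau$. There are at most $\tau_1+1$ of them, and each has $w(\tau)\ge w(\tau_1)\ge\tau_1+1$. They sum to at most $1$. Among the remaining terms, let $\tau_2\ge1$ be the smallest $\tau$. Each has $w(\tau)\le w(\tau_2)\le\tau_2$. Because $2^{-y}\le2/y^2$ for $y>0$, they sum to at most $\sum_{\tau\ge\tau_2}2\tau_2/\tau^2\le4$.

Including foreign captures, we obtain $Z^\star\le2+6(L-1)\le6L$.

\textbf{Parameters.} A ratio below $h\kappa/(36L)$ would decide 3SAT. The instance has polynomial encoding length, which proves (i). For (ii), take $\kappa=\lceil\log n\rceil$. When $n\ge h$, we have $\Gamma\le4n^4$ and $\log T=O(\kappa)$ with an absolute constant. For (iii), take $\kappa=1$, set all spread factors to one, and let each home capture earn $1/w_1=1/T$. The top pairs of an antichain then earn at most $1$, and the other steps are unchanged. \Halmos

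\subsection{Proof of Theorem~\ref{thm:fading}}
\label{apx:fading}

\textbf{Reduction.} Put $R=2^{\kappa+1}$ and apply Lemma~\ref{lem:gap} with $\Gamma=\kappa R$. Set $\ell=\kappa RD\le K$ and $T=R\ell$. Cut the horizon into cells $0,\dots,R-1$ of $\ell$ periods.

For each $p\in\{R/2,\dots,R-1\}$ and $v\in V$, create a location $(p,v)$ with reward $M^p$. It is the home of customers $(p,v,k)$ for $k=1,\dots,\kappa$. Customer $(p,v,k)$ has spread factor $1-1/(2^k\ell)$ and spawns a single parcel of size $M^{-p}$ in the first period of cell $p-2^k$. Its foreign locations are the $(p',v')$ with $p'<p$ and $v'$ adjacent to $v$.

\textbf{Forward Direction.} Suppose (Y) holds. In each cell $p\ge R/2$, open $(p,v)$ for $\ell$ different vertices $v$ of the independent set. Each opening captures all $\kappa$ of its home parcels. The parcel with index $k$ has waited fewer than $\frac32\cdot2^k\ell$ periods. Since $(1-1/w)^w\ge1/4$ for $w\ge2$, it earns at least $1/8$. Hence $Z^\star\ge\kappa T/16$.

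\textbf{Backward Direction.} Suppose (N) holds, and fix a policy. For a home capture of $(p,v,k)$ in cell $x$, put $\Delta=|x-p|+1$. Call the capture \textit{short} if $2^k<2\Delta$, and \textit{long} otherwise.

The short captures of one opening earn at most $4$. If $x\le p$, a parcel exists only when $2^k\ge\Delta-1$, which leaves at most two short indices $k$. If $x>p$, every parcel has waited at least $\Delta\ell$ periods and earns at most $\exp(-\Delta/2^k)\le2^k/\Delta$. These bounds sum to at most $4$ over $2^k<2\Delta$.

Call a triple $(x,p,k)$ \textit{heavy} if at least $D$ customers $(p,v,k)$ are captured at home in cell $x$. The other triples earn at most $R^2\kappa D=T$. The \textit{depth} of a long capture, and of its triple, is the integer $a\ge1$ with $2^a\Delta\le2^k<2^{a+1}\Delta$. Each period has at most one capture of each depth. Let $X_a$ be the set of cells with a heavy triple of depth $a$. Then
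\begin{equation}
z(\y)\le1+4T+T+\ell\sum_{a\ge1}|X_a|.\label{eq:depth}
\end{equation}

Fix $a$, and choose one heavy triple $(x,p,k)$ of depth $a$ for each $x\in X_a$. Let $N_x$ be the interval of cells with endpoints $x$ and $p$, and let $W_x=\{p-2^k,\dots,x\}$. Then
\[
|N_x|=\Delta,\qquad |W_x|\ge2^k-\Delta\ge2^{a-1}|N_x|.
\]
By Lemma~\ref{lem:cover}, we can select disjoint intervals $N_x$ of total size at least $|X_a|/3$.

We claim that no cell lies in $L$ of the corresponding intervals $W_x$. Suppose one does, for triples with $x_1<\dots<x_L$. Disjointness of the $N_x$ gives $p_1<\dots<p_L$. For $f<f'$, the common cell shows that $p_{f'}-2^{k_{f'}}\le x_f<x_{f'}$. Thus the parcels captured in triple $f'$ are waiting throughout cell $x_f$, while the locations of triple $f$ are opened. No edge can therefore join the vertex sets of the two triples. These $L$ sets have size at least $D$, contradicting (N).

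It follows that $2^{a-1}|X_a|/3\le LR$. Hence $\sum_a|X_a|\le6LR$, and \eqref{eq:depth} gives $Z^\star\le12LT$.

\textbf{Parameters.} A ratio below $\kappa/(192L)$ would decide 3SAT. The reduction is polynomial for fixed $\kappa$. It is also polynomial for $\kappa=\lceil\log n\rceil$, in which case $\log T=O(\kappa)$. \Halmos

\subsection{Proof of Theorem~\ref{thm:identical}}

With identical rewards, a location that absorbs much foreign demand is itself valuable. We therefore split each vertex into many locations. Each absorbs very little, but any sizeable fraction of them absorbs almost all the demand of neighbouring vertices.

\textbf{Reduction.} We may assume $\kappa\ge2$. Apply Lemma~\ref{lem:gap} with $\Gamma=\kappa$. Put $\eta=\kappa^{-C-1}$ and $\nu=2\eta^{-2}$. Choose a prime $Q$ between $\kappa^{C+1}\nu$ and twice this number, and let $\mathbb F$ be the field with $Q$ elements. Set $w_k=KQ^k$ and $T=2w_\kappa$. For $\alpha\in\mathbb F^\kappa$, let $\alpha|_k$ denote its first $k$ coordinates.

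For each \textit{level} $k=1,\dots,\kappa$ and each $v\in V$, create locations $(k,v,\xi)$ for $\xi\in\mathbb F^k$, all with reward $1$. Create also customers $(k,v,\alpha,\beta)$ for $\alpha,\beta\in\mathbb F^\kappa$. Such a customer has spread factor $1+1/w_k$ and spawns only in period $1$. Its \textit{final value}, meaning its backlog in period $T$ if it is never captured, is $1/(KQ^{2\kappa})$. Its home is $(k,v,\alpha|_k)$, and its foreign locations are
\[
\bigl(k',v',(\alpha+\sigma\beta)|_{k'}\bigr)\qquad\text{for } k'>k,\ \ v'\text{ adjacent to }v,\ \ \sigma=1,\dots,\nu.
\]
The home customers of one level-$k$ location have total final value $1/w_k$.

\textbf{Forward Direction.} Suppose (Y) holds. For each $k$, open the $KQ^k=w_k$ level-$k$ locations of the independent set during the periods with $w_k\le T-t<2w_k$. None of their home customers is captured elsewhere. Each level earns at least $(1+1/w_k)^{-2w_k}\ge1/8$, so $Z^\star\ge\kappa/8$.

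\textbf{Backward Direction.} Suppose (N) holds, and fix a policy. We repeatedly use $\sum_{\tau\ge0}(1+1/w_k)^{-\tau}\le2w_k$. It shows that home captures earn at most $2$ on each level. The level-$k$ customers to whom a given location is foreign have total final value at most $\kappa^C\nu/(KQ^{k+1})\le1/(\kappa w_k)$. Hence foreign captures earn at most $2$ over all levels.

Define \textit{window} $k$ as the set of periods with $w_k/\kappa\le T-t<\kappa w_k$. Since $Q\ge\kappa^2$, the windows are disjoint, and those with larger $k$ come earlier. Level-$k$ home captures outside window $k$ earn at most $2/\kappa+2\cdot2^{-\kappa}\le4/\kappa$.

Let $A_k$ be the set of vertices $v$ for which at least a fraction $\eta$ of the customers $(k,v,\cdot,\cdot)$ are captured at home in window $k$. Suppose $k'>k$, $v'\in A_{k'}$, and $v$ is adjacent to $v'$. At least a fraction $\eta$ of the locations $(k',v',\cdot)$ are opened in window $k'$. For uniform $\alpha$ and $\beta$, the $\nu$ points $(\alpha+\sigma\beta)|_{k'}$ are uniform and pairwise independent. By Chebyshev's inequality, all of them miss the opened locations with probability at most $1/(\eta\nu)=\eta/2$. Thus at most a fraction $\eta/2$ of the customers $(k,v,\cdot,\cdot)$ are still waiting in window $k$, and $v\notin A_k$.

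No edge therefore joins two different sets $A_k$. By (N), fewer than $L$ levels have $|A_k|\ge D$. On every other level, home captures in the window earn at most $D/K+\eta|V|/K\le2/\kappa$. Altogether, $Z^\star\le2+4+2L+2=2L+8$.

\textbf{Parameters.} The gap is $\kappa/(16L+64)$. The instance has size polynomial in $n$ and $Q^\kappa=\kappa^{O(\kappa)}$. This is polynomial in $n$ for fixed $\kappa$ and for $\kappa=\lceil\log n/\log\log n\rceil$. In the latter case, $\kappa=\Omega(\log T/\log\log T)$. \Halmos

\section{Proofs for the Solution Methods}
\label{apx:methods}

\subsection{Proof of Theorem~\ref{thm:sweep}}

\begin{lemma}
\label{lem:sweep}
A sweep of length $m$ that selects $S$ earns at least $\Phi(S)$. Moreover, $\Phi(O)\le(1+|O|/m)\Phi(S)$ for every $O\subseteq\I$.
\end{lemma}

\textbf{Proof.} If $S\cap\I_j\neq\emptyset$, customer $j$ is first captured by a location of largest reward in this set. Its backlog is then at least $\omega_j$. This proves the first claim. The function $\Phi$ is monotone and submodular, so the greedy gains are nonincreasing. Adding any location to $S$ thus gains at most $\Phi(S)/m$, and $\Phi(O)\le\Phi(S\cup O)\le\Phi(S)+|O|\Phi(S)/m$. \Halmos

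\medskip
Fix a class with scale $w$. Assign each of its parcels $(j,s)$ to the earliest block of its calendar that starts in period $s$ or later. Such a block exists, because the last block is $\{T\}$.

Fix a block with start $b$ and length $m$. Let $A$ be its set of parcels, and let $Z^\star(A)$ be what they earn under $\y^\star$. Consider the run of Algorithm~\ref{alg:sweep} that chooses this class and sweeps this block. The preceding block, if any, is idle. Hence every parcel of $A$ is still in the backlog at $b$. Let $\Phi$ and $S$ belong to this sweep. We show that
\begin{equation}
Z^\star(A)\le36h\,\Phi(S).\label{eq:block}
\end{equation}
Note that a block within the last $w$ periods satisfies $T-b+1\le2m$.

\textbf{Fading Class.} By construction, $0\le b-s<\min\{2m,w\}$ for $(j,s)\in A$. By \eqref{eq:slow}, this parcel contributes $d^s_je_j^{b-s}e_j^{m-1}\ge d^s_j/4$ to $\omega_j$.

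For $p\ge0$, let $I_p$ be the set of periods in $[\,b+2m(p-1),\,b+2mp)$, and let $O_p$ be the set of locations that $\y^\star$ opens in them. Then $|O_p|\le2mh$, and every capture of a parcel of $A$ lies in some $I_p$. If $I_p\ne\emptyset$ for some $p\ge2$, then $T-b+1>2m$. This forces $m=w$ and $2w\le T$, so $e_j^{2m}<1/2$ by \eqref{eq:fast}. For a capture in $I_p$, the factor $e_j^{t-s}$ in \eqref{eq:parcel} is therefore at most $\theta_p$, where $\theta_0=1$ and $\theta_p=2^{1-p}$ for $p\ge1$. Lemma~\ref{lem:sweep} gives
\[
Z^\star(A)\le\sum_{p\ge0}4\theta_p\Phi(O_p)\le12(1+2h)\Phi(S)\le36h\,\Phi(S).
\]

\textbf{Growing Class.} Here $T-b<w$. By \eqref{eq:slow}, a parcel of $A$ contributes $d^s_je_j^{b-s}\ge d^s_je_j^{T-s}/2$ to $\omega_j$.

Now let $I_p$ be the set of periods with $4mp\le T-t<4m(p+1)$, and define $O_p$ as before. If the block is not the earliest one, then $T-s<4m$ for all its parcels, so they can only be captured in $I_0$. If it is the earliest, then $4m\ge2w$. In that case, $I_p\ne\emptyset$ for some $p\ge1$ implies $2w\le T$, and so $e_j^{4m}>2$ by \eqref{eq:fast}. In both cases, a capture in $I_p$ has $e_j^{t-s}\le2^{-p}e_j^{T-s}$. Hence
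\[
Z^\star(A)\le\sum_{p\ge0}2\cdot2^{-p}\Phi(O_p)\le4(1+4h)\Phi(S)\le20h\,\Phi(S).
\]

\textbf{Summation.} Each block of each calendar is swept in one of the two runs for its class. Summing \eqref{eq:block} over all blocks and classes shows that $Z^\star$ is at most $36h$ times the combined reward of the $2\kappa$ runs. Their average, and hence their maximum, is at least $Z^\star/(72h\kappa)$.

With unit spread factors, there is one fading class and $2w>T$. Each parcel contributes its full size to $\omega_j$, and can only be captured within the at most $4m$ periods of $I_0\cup I_1$. Thus $Z^\star(A)\le(1+4h)\Phi(S)$, and the ratio is $8h+2$.

With identical rewards, neither the opening order nor the rankings affect the first claim of Lemma~\ref{lem:sweep}. After $hm$ greedy steps, the second claim holds with $hm$ in place of $m$. All estimates above then hold with $h$ replaced by $1$. \Halmos

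\subsection{Proof of Theorem~\ref{thm:online}}

\textbf{Upper Bound.} Consider a parcel $(j,s)$ that $\y^\star$ captures in period $t$. Let $w$ be the power of two with $w\le t-s+1<2w$, and let $b\ge s$ be the first period of the form $1+xw$. Then $b-w<s\le b\le t<b+2w$. Assign the parcel to $(w,b)$.

One of the three runs with parameter $w$ reoptimizes at $b$. It opens nothing in the preceding $w$ periods, so all parcels assigned to $(w,b)$ are in its backlog. Copying $\y^\star$ from period $b$ onwards is a feasible plan. That plan captures each assigned parcel at the same time and location as $\y^\star$. The optimal plan therefore earns at least as much as $\y^\star$ earns from these parcels, and new demand can only add to its reward. Summing over $(w,b)$, the at most $3(1+\log T)$ runs together earn at least $Z^\star$.

\textbf{Random Instance.} It suffices to treat $T=2^{\kappa+1}$, since a longer horizon can begin with periods without demand. Let $\Sigma$ be an alphabet of size $(h\kappa T)^2$. A \textit{project} is a pair $(p,q)$ with $T/2<p\le T$ and $1\le q\le h$. A \textit{guess} $g$ assigns a word $g(p,q)\in\Sigma^\kappa$ to every project.

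For each project and guess, create a location $(p,q,g)$ with reward $M^p$. For each project, word $\lambda\in\Sigma^\kappa$ and $k=1,\dots,\kappa$, create a customer $(p,q,\lambda,k)$ with spread factor $1-2^{-k}$. Its home locations are the $(p,q,g)$ with $g(p,q)=\lambda$. Its foreign locations are the $(p',q',g)$ with $p'<p$ and $g(p,q)\ne\lambda$. Rankings are arbitrary.

Draw a hidden guess $g^\star$ uniformly at random. Customer $(p,q,\lambda,k)$ spawns $M^{-p}$ in period $p-2^k$ if $\lambda$ agrees with $g^\star(p,q)$ in letters $k,\dots,\kappa$. There is no other demand. Opening $(p,q,g^\star)$ in period $p$ for every project earns at least $\kappa/4$ per opening. Hence $Z^\star\ge h\kappa T/8$ for every $g^\star$.

\textbf{Lower Bound.} Fix a deterministic online algorithm. Letter $k$ of $g^\star(p,q)$ affects no demand before period $p-2^k$. Call the run \textit{lucky} if, for some $p,q,k$, a location opened before that period guesses this letter correctly. A union bound gives probability at most $(hT)(hT\kappa)/|\Sigma|=1/\kappa$. Home captures never earn more than $h\kappa T$, so those in lucky runs contribute at most $hT$ to the expectation.

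Consider a run that is not lucky, and an opening of $(p,q,g)$ in period $t$. Put $\Delta=|t-p|+1$, and define short and long home captures as in Appendix~\ref{apx:fading}. The estimate there, with $\ell=1$, shows that its short captures earn at most $4$.

Suppose the opening makes at least $a+1$ long captures, where $a\ge1$. Let $k$ and $k'\ge k+a$ be their smallest and largest indices, and put
\[
N=[\,p-2^k,\,p+2^k),\qquad W=[\,p-2^{k+a},\,p-2^k).
\]
Then $t,p\in N$, the interval $W$ lies in the horizon, and $|W|\ge2^{a-2}|N|$.

No location with first index below $p$ is opened in $W$. To see this, note that $\lambda=g(p,q)$ has the correct letter $k$, because customer $(p,q,\lambda,k)$ has demand. A location opened in $W$ guesses this letter incorrectly. If its first index were below $p$, it would be foreign to customer $(p,q,\lambda,k')$. That customer's parcel has already spawned, and would be captured before period $t$.

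Let $X_a$ be the set of periods with such an opening. Choose one opening for each, and use Lemma~\ref{lem:cover} to select disjoint intervals $N$ of total size at least $|X_a|/3$. Suppose a selected $N$ precedes a selected $N'$, with associated $t,p,W$ and $t',p',W'$. Then $p<p'$, so $t\notin W'$. Since $W'$ immediately precedes $N'$, period $t$ comes before $W'$. It also comes after $W$. The selected intervals $W$ are thus disjoint, which gives $|X_a|\le12\cdot2^{-a}T$.

The number of long captures is therefore at most $h(T+\sum_{a\ge1}|X_a|)\le13hT$. The expected reward is at most $1+hT+4hT+13hT\le19hT$. By averaging, every randomized algorithm earns at most $19hT$ in expectation for some fixed $g^\star$. Its competitive ratio is at least $\kappa/152$. Taking $\kappa=\lfloor\log T\rfloor-1$ gives the last assertion. \Halmos

\subsection{Proof of Theorem~\ref{thm:deterministic}}

\textbf{Upper Bound.} The case $T=1$ is trivial. Otherwise, put $m=\lfloor\sqrt T\rfloor$ and $b=T-m$, and open nothing before $b$. At $b$, compute the sweep of length $m$. List its set $S$ as $i_1,\dots,i_m$ by nonincreasing reward, repeating a location if necessary. In period $b+x-1$, for $x=1,\dots,m$, open the location with the largest immediate earnings among those with reward at least $r_{i_x}$. In period $T$, open the location with the largest immediate earnings overall. Let $Z$ be the total reward.

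First, $\Phi(S)\le2Z$. Assign each customer covered by $S$ to the first $i_x$ that it considers. If its backlog $c^b_j$ is captured before period $b+x-1$, the reward is at least $r_{i_x}$. Such customers contribute at most $Z$ to $\Phi(S)$. The remaining customers assigned to $i_x$ contribute at most the earnings of period $b+x-1$, because $i_x$ is eligible then.

Second, fix a location $i$, and value all demand of the customers who consider $i$ at $r_i$ per unit. We claim that its total value is at most $Z$. In each period before $T$, the part that is captured has value at most the earnings of that period. This is clear if the opened location has reward at least $r_i$, and otherwise holds because $i$ was eligible. The part that remains in period $T$ has value at most the earnings of that period. This proves the claim.

Under $\y^\star$, parcels spawned by period $b$ earn at most $(1+T/m)\Phi(S)$, by Lemma~\ref{lem:sweep}. Later parcels are captured by at most $m$ locations, and so earn at most $mZ$. Hence $Z^\star\le(2+2T/m+m)Z\le7\sqrt T\,Z$.

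\textbf{Lower Bound.} Create levels $k=0,\dots,\bar k$, where $\bar k=\lceil\log T\rceil$. Level $k$ has $T$ locations with reward $M^k$. Each is the home of one customer, whose foreign locations are all locations of lower levels. In every period, spawn just enough demand to bring each level-$k$ backlog under the algorithm to $(2M)^{-k}$. Since the algorithm is deterministic, this defines a fixed instance.

Let $m_k$ be the number of periods in which the algorithm opens a level-$k$ location. It earns at most
\[
1+\sum_{k\le\bar k}m_k2^{-k}\le2+\sum_{k<\bar k}m_k2^{-k}.
\]
Opening the level-$0$ locations one after another shows that $Z^\star\ge T$.

Now fix $k<\bar k$. Whenever the algorithm opens a level-$k$ location before period $T$, every level-$(k+1)$ customer spawns a full backlog in the next period. Consider the policy that opens the level-$(k+1)$ locations one after another. In the period of the algorithm's $x$-th level-$k$ opening, this policy earns at least $x2^{-k-1}$. Thus $Z^\star\ge m_k^22^{-k-2}$, or $m_k2^{-k}\le2\cdot2^{-k/2}\sqrt{Z^\star}$. The algorithm therefore earns at most $2+7\sqrt{Z^\star}\le9\sqrt{Z^\star}$, and its competitive ratio is at least $\sqrt{Z^\star}/9\ge\sqrt T/9$. \Halmos

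\end{document}
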